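# Noncanonical Bigrams Are the Price of Compression in Byte-Pair Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Under byte-pair encoding (BPE), most token strings are *noncanonical*: the encoder never outputs them, yet language models spend probability on them. Existing remedies change the model. We ask whether a better merge list could remove the problem instead. We study text with independent letters, where all dependence between tokens is created by the tokenizer. For *proper* merge lists, the kind that BPE training produces, the answer is no. Suppose the mean token length is a fraction $\theta$ of the largest that the vocabulary size allows. Then two independently drawn tokens form a noncanonical bigram with probability bounded away from zero, however large the vocabulary. The least such probability is $\theta^{\Theta(1/\theta)}$ as $\theta\to0$. At the other end, the least log-loss that a unigram model pays for ignoring canonicality is $\log\frac1{1-\theta}+O(1)$ per token. Properness is the cause: improper lists can compress optimally while making both quantities vanish.

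## 1 Introduction

A BPE tokenizer (Gage, 1994; Sennrich et al., 2016) maps each character string to one token string, its *canonical* encoding. Vieira et al. (2025) show that a token string is canonical exactly when all of its bigrams are, and that ruling out the other strings can only improve a model's fit. They take the tokenizer as given.

The merge list, however, decides which bigrams are noncanonical. The empty list forbids nothing and compresses nothing. Tunstall's (1967) parser compresses independent letters almost optimally, and its tokens may follow one another freely. This suggests a question: **can BPE compress well while leaving almost every likely bigram canonical?**

**Measuring the problem.** We use three measures, defined in §2.3.

- The *leak* $\epsilon$ is the probability that two tokens, drawn independently by frequency, form a noncanonical bigram.
- The *ban rate* $\zeta$ is the total frequency of the tokens that must be banned so that every remaining string is canonical.
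- The *gain* $I$ is the log-loss per token that a unigram model saves by being trained with the canonicality mask.

**Contributions.** Let $\theta$ be the compression efficiency, and let a star denote the best value attainable by large proper merge lists.

- We prove that $\epsilon^\star(\theta)>0$ for every $\theta>0$, and that $\epsilon^\star$ and $I^\star$ are both $\theta^{\Theta(1/\theta)}$ as $\theta\to0$ (Theorems 1 and 3).
- For the ban rate we find the constant: $\zeta^\star(\theta)=\theta^{(e^\gamma+o(1))/\theta}$, where $\gamma$ is Euler's constant (Theorems 1 and 3).
- We prove that $I^\star(\theta)=\log\frac1{1-\theta}+O(1)$, uniformly in $0<\theta<1$ (Theorems 2 and 4).
- We give improper lists with $\theta\to1$ and $\epsilon,\zeta,I\to0$ (Theorem 5).

## 2 Preliminaries

### 2.1 Strings and Sources

Logarithms are natural. Let $\Sigma$ be a finite alphabet with at least two letters. Letters are drawn independently from a distribution $\mu$ with full support, entropy $h$ and largest probability $\mu_{\max}$. The **weight** of a word is $x(w)=\prod_i\mu(w_i)$, and the weight of a set of words is the sum of their weights. Implicit constants may depend on $\mu$.

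### 2.2 Byte-Pair Encoding

A **merge list** is an ordered list of pairs of words. The encoder $\tau$ starts from single letters and repeatedly applies the earliest applicable merge at its leftmost occurrence. The **vocabulary** $\Delta$ consists of the words that encode to one token, and $V=|\Delta|$. We write $|\delta|$ for the number of letters in a token $\delta$. Let $\mathcal D=\tau(\Sigma^*)$ be the set of **canonical strings**, and $\mathcal B$ the set of canonical bigrams.

**Bigram test** (Vieira et al., 2025, Theorem 1). *For every merge list, a string over $\Delta$ lies in $\mathcal D$ if and only if each of its bigrams lies in $\mathcal B$.*

A list is **proper** if its merges have distinct products and each operand is a letter or the product of an earlier merge. Then $\tau$ amounts to one left-to-right pass per merge, in order (Berglund & van der Merwe, 2023).

### 2.3 Token Statistics

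Encode a string $\sigma$ drawn with probability $(1-z)z^{|\sigma|}x(\sigma)$, and let $z\uparrow1$. The expected $k$-gram counts, divided by the expected number of tokens, converge to the law of a stationary process $Y_1,Y_2,\dots$ Let $\pi$ be the law of $Y=Y_1$, and let $L=\mathbb E|Y|$.

**Definition 1.** The **leak**, **ban rate** and **gain** of a merge list are
$$\epsilon=\sum_{\delta\cdot\delta'\notin\mathcal B}\pi(\delta)\pi(\delta'),\qquad \zeta=\min_{\mathcal C\subseteq\Delta:\ \mathcal C^*\subseteq\mathcal D}\big(1-\pi(\mathcal C)\big),\qquad I=I(Y_1;Y_2).$$
Its **efficiency** is $Lh/\log V$.

**Proposition 1.** *For every merge list the limit exists, and there are $\alpha,\beta\colon\Delta\to[0,1]$ such that, for canonical $\delta_1\cdots\delta_k$,*
$$\Pr[Y_1\cdots Y_k=\delta_1\cdots\delta_k]=L\,\alpha(\delta_1)\,x(\delta_1)\cdots x(\delta_k)\,\beta(\delta_k).\tag{1}$$
*Moreover, $I=\mathrm H(\pi)-Lh$ and $\epsilon\le\min(I,2\zeta)$. The canonicality rate $Z_n$, the probability that $n$ independent draws from $\pi$ form a canonical string, satisfies*
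$$e^{-(n-1)I}\le Z_n\le(1-\epsilon)^{\lfloor n/2\rfloor}.$$

Proof: See App. B.

Thus the efficiency is at most $1$, and the tokens form a Markov chain with transitions
$$P(\delta,\delta')=\mathbb 1\{\delta\cdot\delta'\in\mathcal B\}\,x(\delta')\beta(\delta')/\beta(\delta).\tag{2}$$
For proper lists, the Markov property and the conservation of entropy go back to Grassberger (2002) and Benedetto et al. (2006).

**Why call $I$ the gain?** Eq. (2) is the canonicalized architecture of Vieira et al. applied to a unigram model with weights $x\beta$. That model therefore has no excess loss per token, while the best unmasked unigram model has excess loss $I$.

**Definition 2.** Consider all sequences of proper lists with $V\to\infty$ whose efficiencies have lower limit at least $\theta$. Let $\epsilon^\star(\theta)$ be the infimum of $\liminf\epsilon$ over these sequences. Define $\zeta^\star(\theta)$ and $I^\star(\theta)$ likewise.

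## 3 Noncanonicality by Necessity

### 3.1 Counting on Cycles

Properness enters the lower bounds through one inequality. Call a tuple $(\delta_1,\dots,\delta_k)$ **cyclic** if $\delta_1\cdots\delta_k\cdot\delta_1\in\mathcal D$. Let $c_k(n)$ be the sum of $\prod_ix(\delta_i)$ over cyclic $k$-tuples with $n$ letters in total.

**Proposition 2.** *For every proper list and every $n\ge1$,*
$$\sum_{k\ge1}\frac nk\,c_k(n)\le1+n^2\mu_{\max}^{n/2}.\tag{3}$$

Proof: See App. C.1.

This is the BPE analogue of the necklace bound for comma-free and circular codes (Golomb et al., 1958; Berstel et al., 2010, Ch. 7). Nidhögg (2026) uses canonical tilings of periodic words to decide when an edit can propagate without bound. The classical bound concerns word sets in which *every* concatenation is allowed. Our task is to draw conclusions when some concatenations, or most, are forbidden.

### 3.2 At Every Efficiency

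**Theorem 1.** *There is an absolute constant $C$ such that, for $0<\theta\le1$ and $u=\max(2,1/\theta)$,*
$$\epsilon^\star(\theta)\ge u^{-Cu}.$$
*As $\theta\to0$, we also have $\zeta^\star(\theta)\ge\theta^{(e^\gamma+o(1))/\theta}$.*

Proof: See App. C.2.

So at any fixed efficiency, $Z_n$ decays at an exponential rate that no large proper list can remove. The intuition is as follows. With a small leak, token boundaries nearly form a renewal process with bounded gaps. The density of such a process oscillates around its limit, and (3) leaves no room for the upward swings.

### 3.3 Near Full Efficiency

The next bound holds at every vocabulary size. It says that long tokens of nearly equal length must be strongly dependent.

**Theorem 2.** *For every proper list,*
$$I\ge\log\frac{L}{1+\mathbb E\big||Y|-L\big|}-O(1).$$
*Consequently, $I^\star(\theta)\ge\log\frac1{1-\theta}-O(1)$ for $0<\theta<1$.*

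Proof: See App. C.3.

**Corollary 1.** *Along every sequence of proper lists with $V\to\infty$, we have $\log V-Lh\to\infty$.*

Indeed, on a subsequence where $\log V-Lh$ is bounded, the efficiency tends to $1$. Then $I\to\infty$, contradicting $I\le\log V-Lh$. Tunstall's parser keeps $\log V-Lh$ bounded. To match its compression, proper BPE therefore needs a vocabulary that is larger by an unbounded factor.

**Connection to unigram guarantees.** Rajaraman et al. (2024) show that, on Markov sources, unigram models over LZW tokens come within a factor $1+O(1/\log V)$ of the optimal loss. For a variant of BPE they obtain a factor of about $2$. As a heuristic, they suggest that merging dependent neighbours moves tokens toward independence. In our setting the factor is exactly $1+I/(Lh)$. Our bounds show that for every proper list it is $1+\Omega(1/\log V)$ at any fixed efficiency, and $1+\omega(1/\log V)$ when the efficiency tends to $1$.

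## 4 Canonicality by Design

### 4.1 Proper Merge Lists

**Theorem 3.** *As $\theta\to0$, each of $\epsilon^\star(\theta)$, $\zeta^\star(\theta)$ and $I^\star(\theta)$ is at most $\theta^{(e^\gamma-o(1))/\theta}$.*

Proof: See App. D.2.

The list repeatedly attaches a shortest token to whatever follows it. This is Lazard elimination, which Scholtz (1969) used to build comma-free codes. It also resembles the "paste-all" coarsening model of Derrida et al. (1991). The new work is to control what happens when the resulting infinite code is cut down to a finite vocabulary.

**Theorem 4.** *For $0<\theta<1$, we have $I^\star(\theta)\le\log\frac1{1-\theta}+O(1)$.*

Proof: See App. D.3.

Here a rare marker starts a relay of tokens of nearly equal length. Each token begins with a piece that names its place in the relay. A relay lasts about $1/(1-\theta)$ tokens, and the entropy of the place accounts for the gain.

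### 4.2 Improper Merge Lists

**Theorem 5.** *There is a sequence of improper lists with $V\to\infty$, efficiency tending to $1$, and $\epsilon,\zeta,I\to0$.*

Proof: See App. D.4.

In an improper list, one merge can trigger a cascade of higher-priority merges. The leftmost-first rule then turns the encoder into a left-to-right parser like Tunstall's. These lists still pass the bigram test, so the lower bounds do not follow from that test alone.

## Conclusion

For proper merge lists, noncanonical bigrams are a cost of compression, even on text with no structure. The cost falls faster than exponentially in $1/\theta$ at low efficiency, never reaches zero, and diverges logarithmically at full efficiency. Removing it requires giving up compression, giving up properness, or having the model account for the constraint.

## References

- Benedetto, D., Caglioti, E., and Gabrielli, D. Non-sequential recursive pair substitution: some rigorous results. *J. Stat. Mech.*, P09011, 2006.
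- Berglund, M. and van der Merwe, B. Formalizing BPE tokenization. *NCMA*, 2023.
- Berstel, J., Perrin, D., and Reutenauer, C. *Codes and Automata*. Cambridge University Press, 2010.
- Derrida, B., Godrèche, C., and Yekutieli, I. Scale-invariant regimes in one-dimensional models of growing and coalescing droplets. *Phys. Rev. A*, 44, 1991.
- Gage, P. A new algorithm for data compression. *C Users Journal*, 12, 1994.
- Golomb, S. W., Gordon, B., and Welch, L. R. Comma-free codes. *Canad. J. Math.*, 10, 1958.
- Grassberger, P. Data compression and entropy estimates by non-sequential recursive pair substitution. arXiv:physics/0207023, 2002.
- Levin, B. Ya. *Distribution of Zeros of Entire Functions*. AMS, 1964.
- Nidhögg, N. The left ripple of byte-pair encoding: certified lookbehind for every dictionary. arXiv:2611.13061, 2026.
- Rajaraman, N., Jiao, J., and Ramchandran, K. Toward a theory of tokenization in LLMs. arXiv:2404.08335, 2024.
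- Scholtz, R. A. Maximal and variable word-length comma-free codes. *IEEE Trans. Inf. Theory*, 15, 1969.
- Sennrich, R., Haddow, B., and Birch, A. Neural machine translation of rare words with subword units. *ACL*, 2016.
- Tunstall, B. P. *Synthesis of Noiseless Compression Codes*. PhD thesis, Georgia Institute of Technology, 1967.
- Vieira, T., et al. Language models over canonical byte-pair encodings. *ICML*, 2025.

## A Limitations and Future Work

**Sources.** We assume independent letters and no pre-tokenization. We make no claim about natural language.

**Constants.** The constant $C$ in Theorem 1 is far too large to give useful numbers for real tokenizers. We determine the constant in the exponent for $\zeta^\star$, but not for $\epsilon^\star$ or $I^\star$. We do not know whether $\epsilon^\star(\theta)\to1$ as $\theta\to1$.

**Training.** The lower bounds cover greedily trained lists. The constructions are designed by hand, and we do not claim that training finds them.

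## B Supporting Lemmata

**Proof of Proposition 1.** Let $\alpha_z(\delta)=\Pr[\tau(\sigma)\cdot\delta\in\mathcal D]$ and $\beta_z(\delta)=\Pr[\delta\cdot\tau(\sigma)\in\mathcal D]$. Since $\mathcal D$ is regular, these are rational functions of $z$. They are bounded, so they have limits $\alpha,\beta$ as $z\uparrow1$.

By the bigram test, the expected number of occurrences of a canonical $\delta_1\cdots\delta_k$ is
$$(1-z)^{-1}\alpha_z(\delta_1)\beta_z(\delta_k)\prod_iz^{|\delta_i|}x(\delta_i).$$
The expected number of letters is $z/(1-z)$, which gives (1). The limits are consistent and stationary, because $k$-gram counts differ from the marginals of $(k+1)$-gram counts only at the ends of the string.

Summing $-\log x$ over the tokens of $\sigma$ gives $-\log x(\sigma)$, so $\mathbb E[-\log x(Y)]=Lh$. By (2) and stationarity, $I=\mathbb E\log\big(x(Y)/\pi(Y)\big)=\mathrm H(\pi)-Lh$.

The law of $Y_1\cdots Y_n$ is supported on $\mathcal D$ and has KL divergence $(n-1)I$ from $\pi^{\otimes n}$. Hence $-\log Z_n\le(n-1)I$, and $n=2$ gives $\epsilon\le I$. The upper bound on $Z_n$ follows by testing disjoint bigrams. Finally, every noncanonical bigram contains a banned token, so $\epsilon\le2\zeta$. ∎

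**Lemma 1 (Long tokens are rare).** *Let $m=(\log V)/h$ and fix $c>1$. Then $\mathbb E\big[|Y|;\,|Y|>cm\big]\to0$ as $V\to\infty$, uniformly over merge lists.*

*Proof.* Choose $r>1$ such that the Rényi entropy $h_r=\frac1{1-r}\log\sum_a\mu(a)^r$ satisfies $ch_r>h$. By Hölder's inequality, the tokens of length $n$ have weight at most $\exp\big((1-1/r)(hm-h_rn)\big)$. This is $e^{-\Omega(n)}$ for $n>cm$. By (1), $\pi\le Lx\le mx$. Summing over $n$ finishes the proof. ∎

**Lemma 2 (A small leak ties frequencies to weights).** $\sum_\delta(\pi(\delta)-x(\delta))_+\le144\epsilon$.

*Proof.* Work on the support of $\pi$, and put $f=1/\beta$ and $g=1/(L\alpha)$. By (1),
$$\Pr[Y_1=\delta,Y_2=\delta']=\pi(\delta)\pi(\delta')f(\delta)g(\delta')\,\mathbb 1\{\delta\cdot\delta'\in\mathcal B\},\qquad f(\delta)g(\delta)=\frac{x(\delta)}{\pi(\delta)}.$$
Choose $f_0$ with $\pi(f>f_0)\le\frac14\le\pi(f\ge f_0)$, and choose $g_0$ likewise. Then
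$$\tfrac12\le\Pr[f(Y_1)\le f_0,\ g(Y_2)\le g_0]\le f_0g_0.$$

Let $R$ be the set of tokens whose forbidden successors have $\pi$-mass at most $\frac18$. Define $S$ in the same way with predecessors. By Markov's inequality, each has mass at least $1-8\epsilon$.

For $\delta\in R$, summing the transition probabilities out of $\delta$ gives $1\ge f(\delta)g_0/8$. Symmetrically, $g\le8/f_0$ on $S$. So $f(\delta)g(\delta')\le128$ on $R\times S$. Put $\Phi=\sum_R\pi f$ and $\Gamma=\sum_S\pi g$. Splitting $R\times S$ into canonical and noncanonical pairs gives $\Phi\Gamma\le1+128\epsilon$.

Let $s(\delta)=\Pr[Y_2\notin S\mid Y_1=\delta]$ and $r(\delta)=\Pr[Y_1\notin R\mid Y_2=\delta]$. For every $\delta$, we have $f(\delta)\Gamma\ge1-s(\delta)$ and $g(\delta)\Phi\ge1-r(\delta)$. Hence $x/\pi\ge1-r-s-128\epsilon$. Both $r$ and $s$ have $\pi$-mean at most $8\epsilon$. ∎

## C Proofs for Section 3 (Noncanonicality by Necessity)

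### C.1 Proof of Proposition 2

Write $w\in\Sigma^n$ around a cycle with $n$ labelled positions. A *tiling* is a nonempty set of cuts whose pieces form a cyclic tuple. Counting tilings with one distinguished cut shows that the left side of (3) equals $\sum_wx(w)\,\#\{\text{tilings of }w\}$.

A tiling is determined by any one of its cuts, since its pieces are the encoding of the corresponding rotation of $w$. So $w$ has at most $n$ tilings. The words that are powers of shorter words have total weight at most $n\mu_{\max}^{n/2}$. It remains to show that any other word $w$ has at most one tiling.

Take a tiling with pieces $\delta_1,\dots,\delta_k$. Let $S_j$ be the segmentation of the cycle obtained by running the first $j$ passes on each piece separately. The string $(\delta_1\cdots\delta_k)^3$ is canonical, so encoding its letters never erases a boundary between pieces. After $j$ passes, that encoding therefore consists of three copies of $S_j$.

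We claim that $S_{j-1}$ determines $S_j$. Let merge $j$ be $(a,b)$.

- If $a\ne b$, the pass erases exactly the cuts with $a$ on the left and $b$ on the right.
- If $a=b$, then $S_{j-1}$ has a segment other than $a$. Otherwise, as $w$ is not a power, $S_{j-1}$ would be the single segment $a$, and the pass would join two of the three copies. So every maximal cyclic run of $a$ has a left end, and appears as a maximal run in the tripled string. The pass pairs up its segments from that end.

Since $S_0$ is the segmentation into letters, $w$ determines the tiling. ∎

### C.2 Proof of Theorem 1

**Passing to the limit.** Take a sequence as in Definition 2, so $L\to\infty$. Let $F_V$ be the law of $|Y|/L$. Let $\chi_V$ be the sum of two measures:

- the image of $(\pi-x)_+$ under $|\delta|/L$;
- the image of $\pi\otimes\pi$, restricted to noncanonical pairs, under $(|\delta|+|\delta'|)/L$.

By Lemma 2, $\chi_V$ has mass at most $145\epsilon$. Pass to a subsequence along which $\epsilon$ tends to its lower limit, again written $\epsilon$, and $F_V\to F$ and $\chi_V\to\chi$ weakly. By Lemma 1, $F$ is a probability measure on $[0,u]$ with mean $1$. Put $U=\sum_{k\ge0}F^{*k}$. Wald's identity gives $U([0,t])\le t+u$.

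Let $k\ge2$, with indices taken mod $k$. Replacing each $\pi$ by $\min(\pi,x)$, one factor at a time, gives
$$\prod_i\pi(\delta_i)\le\mathbb 1\{\text{cyclic}\}\prod_ix(\delta_i)+\sum_i(\pi-x)_+(\delta_i)\prod_{j\ne i}\pi(\delta_j)+\sum_i\mathbb 1\{\delta_i\cdot\delta_{i+1}\notin\mathcal B\}\prod_j\pi(\delta_j).$$
Group the tuples by their total length $n$, divide by $k$, and sum over $2\le k\le K$. By (3), the first term contributes at most $(1+o(1))/n$ at the point $n/L$. Let $V\to\infty$, testing against continuous functions with compact support in $(0,\infty)$. Then let $K\to\infty$. We obtain
$$\sum_{k\ge2}\frac{F^{*k}}k\le\frac{dt}t+\chi*U\qquad\text{on }(0,\infty).\tag{4}$$

Define $\nu=t\sum_{k\ge1}F^{*k}/k$ and the signed measure $\phi=dt-\nu$ on $[0,\infty)$. Since $F$ has no mass beyond $u$, (4) gives
$$\phi^-\le t\,(\chi*U)\qquad\text{on }(u,\infty).\tag{5}$$

Let $\bar F(t)=F((t,\infty))$ for $t\ge0$, and $\bar F(t)=0$ for $t<0$. This is a probability density on $[0,u]$. Write hats for Laplace transforms, and let $G(s)=(1-\hat F(s))/s$ be the transform of $\bar F$. Then $G$ is entire, $G(0)=1$ and $|G(s)|\le e^{u|s|}$. For $\operatorname{Re}s>0$ we have $\hat\nu=-\hat F'/(1-\hat F)$, so
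$$-\frac{G'}G=\frac1s-\hat\nu=\hat\phi,\qquad\text{that is,}\qquad t\bar F(t)=(\phi*\bar F)(t).\tag{6}$$
The second identity holds at every $t$, by right-continuity.

**Step 1: $\phi$ is small on $(2u,3u]$.** Integrate (6) over $t\in(2u,4u]$, where its left side vanishes. This gives $\int w\,d\phi=0$ for $w(r)=\int_{2u}^{4u}\bar F(t-r)\,dt$. The function $w$ takes values in $[0,1]$, equals $1$ on $[2u,3u]$, and vanishes outside $(u,4u)$. By (5),
$$|\phi|((2u,3u])\le2\phi^-((u,4u])\le5800\,u^2\epsilon.\tag{7}$$

**Step 2: $G$ has a zero in the disc $|s|<R$, where $R=60\log(64u)$.** Suppose it has none, and put $g=-G'/G$. On this disc $\operatorname{Re}\log G\le uR$. By Carathéodory's inequality, the $j$th Taylor coefficient of $\log G$ has modulus at most $2uR^{1-j}$. Hence $|g|\le8u$ on $|s|\le R/2$.

Since $g(16)\ge0$, (6) gives $\hat\nu(16)\le\frac1{16}$. So $|g|\le\frac18$ on the line $\operatorname{Re}s=16$.

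The half-disc $\{|s-16|<R/4,\ \operatorname{Re}s<16\}$ contains $0$ and lies within $|s|\le R/2$. Seen from $0$, its arc has harmonic measure $\frac4\pi\arctan(64/R)\le82/R$. As $\log|g|$ is subharmonic,
$$g(0)\le\tfrac18(64u)^{82/R}=\tfrac18e^{82/60}<\tfrac12.$$
But $g(0)=\int t\bar F(t)\,dt=\frac12\int t^2\,dF\ge\frac12$, a contradiction.

**Step 3: counting zeros.** Let $\phi_0$ be the restriction of $\phi$ to $[0,2u]$, and put
$$\psi=(\phi-\phi_0)*\bar F=t\bar F-\phi_0*\bar F.$$
The two expressions show that $\psi$ vanishes outside $[2u,3u]$. So $\|\psi\|_1\le5800u^2\epsilon$ by (7), and $-G'=\hat\phi_0G+\hat\psi$ is an identity of entire functions.

We use the minimum modulus theorem (Levin, 1964, Ch. I, Theorem 11, with $\eta=1/32$):

> If $G$ is holomorphic on $|s|\le2e\rho$, has maximum modulus $M$ there, and $G(0)=1$, then $|G|\ge M^{-7}$ on $|s|\le\rho$ outside a family of discs whose radii sum to at most $\rho/8$.

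Taking $\rho=2R$ gives a circle $|s|=r$, with $R<r<2R$, on which $|G|\ge e^{-77uR}$. The integral of $\hat\phi_0$ around this circle is zero. By Step 2 and the argument principle,
$$1\le\left|\frac1{2\pi i}\oint\frac{\hat\psi}G\,ds\right|\le2R\cdot5800u^2\epsilon\cdot e^{6uR}\cdot e^{77uR}.$$
This proves $\epsilon\ge u^{-Cu}$.

**The ban rate.** Now let $u=1/\theta$ be large, and choose the subsequence so that $\zeta$ tends to its lower limit. Every unbanned token has $\delta\cdot\delta\in\mathcal B$. Add to $\chi_V$ the image of $\pi$ restricted to the banned tokens. Then $\chi$ has mass at most $291\zeta$, and the term $k=1$ can be included in (4). So (5) holds on all of $(0,\infty)$, and
$$\xi:=\phi^-([0,3u])=O(u^2\zeta).$$

Fix $0<a<e^{-\gamma}$ and let $c=\phi^+((a,u])$. We have $\phi^+\le dt$, and (6) gives $t\bar F\le\phi^+|_{[0,u]}*\bar F$. So, for real $s>0$,
$$-\frac{G'(s)}{G(s)}\le\frac{1-e^{-as}}s+ce^{-as}.$$
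Integrate over $[0,S]$ and use $G(S)\le1/S$. As $S\to\infty$, this gives $\log S\le\log(aS)+\gamma+o(1)+c/a$. Hence $c\ge a(-\log a-\gamma)>0$.

It follows that some $r\in\{a,a+\frac12,a+1,\dots\}$ with $r\le u$ has $\phi^+((r,r+\frac12])\ge c'/r^2$, where $c'>0$ depends only on $a$. Put $t_j=\frac12+jr$, $J=\lceil u/r\rceil$ and $\lambda=c'/(3ur^2)\le\frac12$. For $1\le j\le J$ we have $t_j\le3u$. So (6) and the monotonicity of $\bar F$ on $[0,\infty)$ give
$$\bar F(t_j)\ge\lambda\bar F(t_{j-1})-2\xi.$$
Since $F$ has mean $1$, we have $\bar F(t_0)\ge1/(2u)$, while $\bar F(t_J)=0$. Therefore
$$4\xi\ge\frac{\lambda^J}{2u}\ge\exp\Big(-\frac ua\log u-O_a(u)\Big).$$
Letting $u\to\infty$ and then $a\uparrow e^{-\gamma}$ proves the claim. ∎

### C.3 Proof of Theorem 2

Let $\eta=(1+\mathbb E||Y|-L|)/L$. We may assume $\eta<1$. Let $C_0\ge1$ bound the right side of (3) for all $n$. Put $D=P(Y_1,Y_2)/\pi(Y_2)$, so that $I=\mathbb E\log D$. Fix $M\ge1$ and let
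$$p=\Pr[D\le M,\ |Y_2|\ge L/2].$$
We first show that $p\le12(C_0M\eta)^{1/3}$. Assume $p>0$.

**An induced chain.** Let $\omega(\delta)=\Pr[D\le M,\ Y_2=\delta]$. Let $Q$ be the set of tokens in the support of $\pi$ with $|\delta|\ge L/2$ and $\omega(\delta)\ge p\,\pi(\delta)/2$. Then $\omega(Q)\ge p/2$. Call a transition $\delta\to\delta'$ *marked* if $P(\delta,\delta')\le M\pi(\delta')$ and $\delta'\in Q$.

Put $b=32C_0/p$. Charge every transition into $\delta$ the cost $b\eta+b\,||\delta|-L|/L$. The mean cost of a transition is at most $2b\eta$.

Start the chain at $\delta\in Q$ and run it through its first marked transition. Let $t(\delta)$ be the expected number of steps in this excursion. Let $T(\delta,\delta')$ be the expectation of $e^{-\text{total cost}}$ on the event that the excursion ends at $\delta'$. The rows of $T$ sum to less than $1$, so its eigenvalues $\lambda_i$ lie in the open unit disc.

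Condition the stationary chain on having just made a marked transition. Its state then has law $\omega/\omega(Q)$ on $Q$, and the successive excursions form a stationary sequence. By Kac's formula, a nonnegative function of transitions has expected sum, over one excursion, at most its stationary mean divided by $\omega(Q)$. In particular, $\sum_Q\omega(\delta)t(\delta)\le1$, and an excursion has mean cost at most $4b\eta/p$.

**The traces are large.** Applying Jensen's inequality to $N$ successive excursions, and letting $N\to\infty$, shows that the Perron eigenvalue satisfies $\lambda_1\ge e^{-4b\eta/p}$.

At each step, the chance of a marked transition into $\delta'$ is at most $M\pi(\delta')$. So $T(\delta,\delta')\le M\pi(\delta')t(\delta)$. Schur's inequality bounds $\sum_i|\lambda_i|^2$ by the squared Frobenius norm of any matrix similar to $T$. Hence
$$\sum_i|\lambda_i|^2\le\sum_{\delta,\delta'\in Q}\frac{\omega(\delta)}{\omega(\delta')}T(\delta,\delta')^2\le\frac{2M}p\sum_{\delta\in Q}\omega(\delta)t(\delta)\le\frac{2M}p.$$

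For $|\lambda|<1$, write
$$\frac{\lambda^2}{1-\lambda}=\frac{|\lambda|^2}{1-\lambda}+\frac{\lambda(\lambda-\bar\lambda)}{1-\lambda}.$$
The first term has nonnegative real part. The second has modulus at most $2|\lambda|^2$, because $|\operatorname{Im}\lambda|=|\operatorname{Im}(\bar\lambda(1-\lambda))|\le|\lambda||1-\lambda|$. Therefore
$$\sum_{j\ge2}\operatorname{tr}T^j=\sum_i\frac{\lambda_i^2}{1-\lambda_i}\ge\Big(\frac1{1-\lambda_1}-2\Big)-\frac{4M}p\ge\frac p{4b\eta}-\frac{6M}p.\tag{8}$$

**The traces are small.** The sum $\sum_{j\ge1}\operatorname{tr}T^j$ runs over closed walks whose last transition is marked. Consider a closed walk with $k$ tokens and $n$ letters.

- By (2), the product of its transition probabilities is $\prod_ix(\delta_i)$.
- Its cost is at least $b\eta k+b|n-kL|/L$.
- It has at most $2n/L$ marked transitions. So at most a fraction $2n/(Lk)$ of its $k$ rotations end with one.

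By (3) and $1/L\le\eta$,
$$\sum_{j\ge1}\operatorname{tr}T^j\le\frac{2C_0}L\sum_{k\ge1}e^{-b\eta k}\sum_ne^{-b|n-kL|/L}\le\frac{4C_0}{b\eta}\Big(\eta+\frac1b\Big).\tag{9}$$

**Combining the bounds.** Multiplying (8) and (9) by $b\eta$ gives
$$\frac p4\le\frac{192C_0M\eta}{p^2}+4C_0\eta+\frac p8.$$
So $p^3\le1568\,C_0M\eta$, as claimed.

Since $\Pr[|Y|<L/2]\le2\eta$, we get $\Pr[D\le M]\le14(C_0M\eta)^{1/3}$ for $M\ge1$. Also $\Pr[D\le M]\le M$ for every $M>0$, because $D$ is a likelihood ratio. Thus
$$\log\frac1\eta-I\le\int_0^{1/\eta}\Pr[D\le M]\,\frac{dM}M\le1+42C_0^{1/3}.$$

For the second assertion, note that $\mathbb E||Y|-L|=2\,\mathbb E(|Y|-L)_+$. By Lemma 1, $\limsup\eta\le2(1-\theta)/\theta$ along any sequence in Definition 2. This settles $\theta\ge\frac12$, and the assertion is trivial for smaller $\theta$. ∎

## D Proofs for Section 4 (Canonicality by Design)

### D.1 Common Tools

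**A vocabulary budget.** Let $W_m$ be the set of nonempty words with $|w|\le m$ and $x(w)\ge e^{-hm-m^{2/3}}$. It is closed under taking nonempty factors. Also $x(W_m)\le m$ and $\log|W_m|\le hm+o(m)$. Call a word of length at most $m$ *atypical* if it is not in $W_m$. By Hoeffding's inequality, a random word of any given length is atypical with probability $e^{-\Omega(m^{1/3})}$. All tokens below lie in $W_m$. In each construction $L\to\infty$, so $V\to\infty$.

**Phases.** Given a set of word pairs, its *phase* makes one pass for each pair whose product lies in $W_m$, in order of increasing product length. Afterwards, no such pair is adjacent. Otherwise both of its tokens, being shorter than their product, would have been present at its pass, and that pass would have consumed one of them.

A finite sequence of phases becomes a proper list once we delete the passes that never fire. To see that the products are distinct, suppose a pass creates $w$ on some input. Then it is also the pass that creates $w$ on the input $w$ alone.

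**Blocks.** In each construction, the text splits into i.i.d. blocks whose boundaries are never erased. By the renewal–reward theorem, $\pi$ is proportional to the expected token counts in one block.

**Lemma 3.** *Let $S$ be a finite-valued random variable coupled with $Y$, and let $\mathcal C_s$ be sets of words with $Y\in\mathcal C_S$. Then $I\le\mathrm H(S)+\mathbb E\log x(\mathcal C_S)$.*

*Proof.* The entropy $\mathrm H(\pi)$ is at most the cross-entropy against the distribution
$$\delta\mapsto\sum_s\Pr[S=s]\,\mathbb 1\{\delta\in\mathcal C_s\}\,\frac{x(\delta)}{x(\mathcal C_s)}.$$
That cross-entropy is at most $\mathrm H(S)+\mathbb E\log x(\mathcal C_S)+Lh$. ∎

We also use the fact that a variable on $\{0,1,2,\dots\}$ with mean $s$ has entropy at most $\log(1+s)+s\log(1+1/s)$.

### D.2 Proof of Theorem 3

Fix a large integer $u$. Let $n\to\infty$ through powers of two, and put $m=un$. For large $u$, the set $W_m$ contains every nonempty word of length at most $2n$.

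**Elimination.** Let $X_0=\Sigma$. While $X_{i-1}$ has a word of length at most $n$, choose a shortest one, $a_i$, and set
$$X_i=a_i^*\,(X_{i-1}\setminus\{a_i\}).$$
Each $X_i$ is a prefix code of weight $1$. It therefore parses the text into i.i.d. words with law $x$. For $j\ge i$ we have $X_j\subseteq X_i^+$, so unique factorization over $X_{i-1}$ gives $a_i\notin X_j$. In particular, the process stops.

For $k\le n$, let $\mathcal X_k$ be the code reached once no word of length at most $k$ remains. Let $c$ be a random word of $\mathcal X_k$. Step $i$ divides the series $1-\sum_{w\in X}x(w)z^{|w|}$ by $1-x(a_i)z^{|a_i|}$. Therefore
$$\Pi_k(z):=\sum_{t\ge0}\Pr[|c|>t]\,z^t=\prod_{|a_i|\le k}\frac1{1-x(a_i)z^{|a_i|}}.$$
Since $|c|>k$, the coefficient of $z^t$ in $\log\Pi_k$ is $1/t$ for $1\le t\le k$. All its coefficients are nonnegative. It follows that
$$\sum_{|a_i|=t}x(a_i)\le\frac1t,\qquad\mathbb E|c|=\Pi_k(1)\ge e^{\gamma}k.\tag{10}$$

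Let $1\le z\le z_0:=\mu_{\max}^{-1/4}$. When the logarithms of the factors are expanded, the terms of order two and higher sum to $O(1)$. The first-order terms sum to at most $\sum_{t\le k}z^t/t\le\log k+z^k$. So $\Pi_k(z)=O(ke^{z^k})$. Taking $z=\min(u^{1/k},z_0)$ gives
$$\mathbb E(|c|-m+k)_+\le z^{k-m}\,\Pi_k(z)=O\big(ke^u(u^{1-m/k}+z_0^{-n})\big).\tag{11}$$

**The merge list.** Phase $i$ uses the pairs $\{a_i\}\times X_i$. Each word of $X_i$ has been built as $a_{i_1}\cdots a_{i_r}b$, with $i_1\ge\dots\ge i_r$ and $b\in\Sigma$. Let $y=a_{i_{s+1}}\cdots a_{i_r}b$ be its longest suffix of this form that lies in $W_m$. We claim that after phase $i$, each word in the $X_i$-parse of the text appears as the tokens
$$a_{i_1},\ \dots,\ a_{i_s},\ y.$$
Call the first $s$ of these tokens *strays*.

The claim follows by induction on $i$. A stray is never an operand in a later phase. If $s\ge1$, then $|y|>n$, so $y$ is never a left operand and belongs to $\mathcal X_n$. In phase $i$, a run of copies of $a_i$ is attached to the following word one copy at a time, for as long as the result lies in $W_m$. If that word already begins with a stray, nothing is attached.

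Every string over $\mathcal C=\mathcal X_n\cap W_m$ is therefore canonical. Let $p$ be the $\pi$-mass of the strays, so that $\zeta\le p$. Each word of $\mathcal X_n$ yields exactly one token of $\mathcal C$. By (10), $L\ge(1-p)e^\gamma n$, and the efficiency is at least $(1-p)e^\gamma/u-o(1)$.

**Counting strays.** Set $S=0$ on $\mathcal C$. For $k=2^{-j}n\ge1$, set $S=j+1$ on the strays with length in $(k/2,k]$. By (10), every class has weight at most $1$.

The strays of class $j+1$ are all present once the parse is over $\mathcal X_k$. If $c\in\mathcal X_k$ has no atypical factor, each of its strays starts more than $m$ letters before its end. It then has at most $2(|c|-m+k)_+/k$ strays of this class. Words with an atypical factor contribute mass $n^{-\omega(1)}$, by a union bound and the exponential tail of $|c|$. Using (11), $\mathbb E|c|\ge k$ and $L\le m$, we get
$$\Pr[S=j+1]=O\big(2^je^uu^{2-2^ju}\big)+n^{-\omega(1)}.$$
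Hence $p\le\mathbb ES=O(u^2(e/u)^u)+o(1)$, and $I\le\mathrm H(S)$ by Lemma 3.

As $n\to\infty$, each of $\zeta$, $I$ and $\epsilon$ is therefore at most $\exp(-u\log u+O(u))$. Choose $u=\lfloor(1-\theta)e^\gamma/\theta\rfloor$. For small $\theta$ we have $p\le\theta$, so the limiting efficiency is at least $\theta$. ∎

### D.3 Proof of Theorem 4

Fix $\eta=1-\theta$, let $n\to\infty$, and put $m=n+\lceil n^{3/4}\rceil$. Fix letters $a\ne b$.

**Syllables and colours.** Cut the text wherever a letter other than $a$ is followed by $a$. Apart from the first, the pieces are i.i.d. *syllables* from $a^+(\Sigma\setminus\{a\})^+$, with law $x$.

Choose distinct syllables $s_1,\dots,s_K$ of the form $a^ib^k$, with $K=\Theta(\log^2n)$ and every $x(s_j)\ge n^{-1/2}$. Choose $s_0=a^ib$ with $\mu(a)\eta/n<x(s_0)\le\eta/n$. A word has *colour* $j$ if its first piece is $s_j$, and colour $\infty$ otherwise.

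**The merge list.** The first phase allows every merge that does not cross a syllable boundary. Then come the phases $\mathsf G_0,\mathsf A_1,\mathsf G_1,\dots,\mathsf A_K,\mathsf G_K$.

- $\mathsf A_j$ merges a left token of colour at least $j$ with a right token of colour $j$.
- $\mathsf G_j$ merges a left token of colour $j$ with a right token of colour greater than $j$. The exception is when the left token has at least $n$ letters and the right token has colour $j+1$.

The cut before a syllable $s_0$ is never erased. These cuts divide the text into i.i.d. blocks. The length $N$ of a block satisfies $\mathbb EN\ge n/\eta$ and $\Pr[N>t]=O(e^{-\Omega(\eta t/n)})$.

**The encoding of a block.** Split a block into words $T_0,\dots,T_J$ as follows. The word $T_0$ starts with the block. The word $T_{j+1}$ starts at the first syllable $s_{j+1}$ that begins at least $n$ letters after the start of $T_j$, if the block has one.

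Ignore the restriction to $W_m$ for the moment. We claim that just before $\mathsf G_j$, for $j\le J$, the block consists of:

1. the tokens $T_0,\dots,T_{j-1}$;
2. one token of colour $j$;
3. tokens that start exactly at the remaining syllables of colour greater than $j$.

This is true for $j=0$. Phase $\mathsf G_j$ grows the token of colour $j$ into $T_j$. Phase $\mathsf A_{j+1}$ then erases the cut before each remaining $s_{j+1}$, except for the one that directly follows $T_j$. This proves the claim, so the block ends as $T_0,\dots,T_J$.

Call the block *good* if every $T_j$ lies in $W_m$. In a good block the restriction changes nothing, since every product formed is a factor of some $T_j$. A block that is not good has one of the following:

- length greater than $Kn$;
- a stretch of $n^{3/4}$ letters in which some $s_j$, with $j\ge1$, never starts;
- an atypical factor.

Each of these has probability $n^{-\omega(1)}$. So the tokens of such blocks have mass $n^{-\omega(1)}$.

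A good block has at most $N/n+1$ tokens. Hence $L\ge(1-o(1))\,n/(1+\eta)$, and the limiting efficiency is at least $1-\eta=\theta$.

**The gain.** For the token $T_j$ of a good block, let $S=(j,j')$, where $j'\in\{0,j+1\}$ is the colour of the next token. Let $\mathcal C_{j,j'}$ be the set of words that arise with this label. Put all other tokens in one further class, $W_m$.

Start a sequence of syllables with $s_j$. Stop it at the next $s_0$, or at the first $s_{j+1}$ that begins at least $n$ letters in, whichever comes first. For $\delta\in\mathcal C_{j,j'}$, the stopped sequence is $\delta s_{j'}$ with probability $x(\delta)x(s_{j'})/x(s_j)$. These events are disjoint, so
$$x(\mathcal C_{j,j'})\le x(s_j)/x(s_{j'}).$$
The logarithms of these bounds telescope to zero over a good block. Lemma 3 therefore gives $I\le\mathrm H(S)+o(1)$.

A block has at least $\mathbb EN/m=\Omega(1/\eta)$ tokens on average. The sum of their indices $j$ has mean at most $\mathbb E(N/n)^2=O(1/\eta^2)$. So the index of a random token has mean $O(1/\eta)$, and $\mathrm H(S)\le\log(1/\eta)+O(1)$. ∎

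### D.4 Proof of Theorem 5

Let $m=n+\lceil n^{3/4}\rceil$ and fix letters $a\ne b$. Below, $g$ ranges over words that begin with $ab$, and $c$ ranges over letters. List the following groups of merges in order, keeping those whose product lies in $W_m$:

1. $(g,c)$ with $|g|<n$;
2. $(a,b)$;
3. $(g,c)$ with $|g|\ge n$.

The encoder first merges the leftmost $ab$. Group 1 extends this token until it has $n$ letters or would leave $W_m$. Only then is the next remaining $ab$ merged, and the process repeats. When no $ab$ remains, group 3 attaches the intervening letters to the token on their left, within the budget $W_m$.

Start a block at each occurrence of $ab$ that is merged by group 2. The end of a block is known once the next such $ab$ has been read. So the blocks are i.i.d., and a block $w$ has probability $x(w\,ab)/x(ab)=x(w)$.

Let $\mathcal C$ be the set of blocks in $W_m$ with at least $n$ letters. Then $x(\mathcal C)\le1$, each word of $\mathcal C$ becomes one token, and every string over $\mathcal C$ is canonical.

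A block lies outside $\mathcal C$ only if an atypical word begins where it does, or if the wait for the next $ab$ exceeds $n^{3/4}$ letters. Hence $1-\pi(\mathcal C)=n^{-\omega(1)}$. This gives $\zeta\to0$ and $L\ge(1-o(1))n$, so the efficiency tends to $1$. Lemma 3, with the two classes $\mathcal C$ and $W_m$, gives $I\to0$. Finally, $\epsilon\le I$. ∎
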